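# Steepest Descent for Tikhonov Functionals with Fréchet Smooth Data Spaces

Claude

*Autonomous unpublished manuscript*

Steepest descent with exact line search is known to minimize Tikhonov functionals on a uniformly convex and uniformly smooth Banach space $X$ when the data space is uniformly smooth. We determine all such $X$ for which Fréchet smoothness of the data space is enough. They are the spaces whose norm is asymptotically Euclidean and rotation invariant along weakly null sequences. This class contains the Hilbert spaces and some spaces not isomorphic to them, but no $\ell_s$ or $L_s(0,1)$ with $s\ne2$. Outside this class the method can stall above the minimum, even for the identity operator into a Fréchet smooth renorming of $X$.

## 1. Introduction

Let $A:X\to Y$ be a continuous linear operator between real Banach spaces, and let $y\in Y$. A standard way to stabilize the equation $Ax=y$ is to minimize the Tikhonov functional

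$$\Psi(x)=\frac1r\|Ax-y\|_Y^r+\frac\alpha p\|x\|^p,\qquad r,p>1,\quad \alpha>0. \tag{1.1}$$

Throughout, $X$ is uniformly convex and uniformly smooth, so $\Psi$ has a unique minimizer $x^\dagger$.

Bonesky, Kazimierski, Maass, Schöpfer, and Schuster [1] studied two methods for computing $x^\dagger$. Their dual method needs no assumption on $Y$. Their second method is steepest descent,

$$x_{n+1}=x_n-\mu_nJ^*(\nabla\Psi(x_n)), \tag{1.2}$$

where $J^*$ is a duality mapping of $X^*$ and $\mu_n$ minimizes $\Psi$ on the search line. They proved its strong convergence for uniformly smooth $Y$ and suitable exponents. For rates under power-type assumptions, see [2].

We ask whether the uniformity in this assumption on $Y$ is needed. If the norm of $Y$ is merely Fréchet differentiable, then $\Psi$ is still continuously differentiable and uniformly convex on bounded sets. Every cluster point of (1.2) is then the minimizer [3, 4], but there may be no cluster point. Proofs of strong convergence, such as those in [1, 5], use uniform continuity of the gradient on bounded sets. It turns out that the answer depends on the geometry of $X$.

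**Definition 1.1.** We call $X$ *essentially Euclidean* if all weakly null sequences $(u_j)$, $(v_j)$ in $X$ satisfy the following conditions:

1. $\|u_j+v_j\|^2+\|u_j-v_j\|^2-2\|u_j\|^2-2\|v_j\|^2\to0$;
2. if $\|u_j\|-\|v_j\|\to0$, then $\|x+u_j\|-\|x+v_j\|\to0$ for every $x\in X$.

**Theorem 1.2.** *Let $X$ be uniformly convex and uniformly smooth, and fix $r,p>1$ and $\alpha>0$. The following are equivalent.*

*(a) For every Fréchet smooth Banach space $Y$ and all $A$, $y$, $x_0$, the iterates (1.2) converge strongly to $x^\dagger$.*

*(b) $X$ is essentially Euclidean.*

*If (b) fails, then $X$ has a Fréchet smooth renorming $Y$ such that, for $A=I$, $y=0$, and some $x_0$, we have $\Psi(x_n)\ge1$ for all $n$, whereas $\min\Psi=0$.*

Our convergence proof is an asymptotic form of the Fejér monotonicity argument familiar from Euclidean spaces [6]. Such arguments fail in general norms: Ohta [7] studied the loss of contractivity of gradient flows, and Richtárik and Qian [8] exhibit descent steps that increase the distance to the minimizer. Conditions on weakly null sequences similar to condition 2 were used by Kalton [9] in the theory of $M$-ideals.

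For the counterexample we first construct a trajectory and then fit a convex function to it. Bolte and Pauwels [10] used this strategy to show that exact line search need not converge for a smooth convex function in the plane. In their example the minimizer is not unique and the function values tend to the minimum. Divergence is also known for greedy approximation in spaces that are not uniformly smooth [11, 12]. There the directions come from a specially chosen dictionary. Here they are dictated by the given norm of $X$, and the functional is uniformly convex on bounded sets.

Section 2 collects the tools. Sections 3 and 4 prove the two implications of Theorem 1.2, and a selection lemma is proved in the appendix.

## 2. Preliminaries

### 2.1. Duality mappings and orthogonality

Let $J_p$ be the derivative of $\frac1p\|\cdot\|^p$. We write $J=J_2$ and $J^*=J^{-1}$. Another gauge in (1.2) would only rescale $\mu_n$. We use two standard facts, valid for all $p>1$ [13].

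**(J1)** $J_p$ is uniformly continuous on bounded subsets of $X$.

**(J2)** For $R,\epsilon>0$ there is $\delta>0$ such that $\langle J_px-J_pz,x-z\rangle\ge\delta$ whenever $\|x\|,\|z\|\le R$ and $\|x-z\|\ge\epsilon$.

A space is *Fréchet smooth* if its norm is Fréchet differentiable away from zero. Its duality mappings are then norm continuous. By Šmulian's criterion [14, Chapter I], a norm is Fréchet differentiable at a unit vector $x$ if and only if every sequence $(\phi_j)$ in the dual unit ball with $\phi_j(x)\to1$ converges in norm.

Since $\Psi$ is strictly convex, the line search in (1.2) is characterized by

$$\langle\nabla\Psi(x_{n+1}),J^*(\nabla\Psi(x_n))\rangle=0. \tag{2.1}$$

We write $x\perp h$ for Birkhoff orthogonality, that is, $\|x+th\|\ge\|x\|$ for all real $t$. Equivalently, $\langle Jx,h\rangle=0$. For $h\neq0$, each line $x+\mathbb Rh$ contains exactly one vector orthogonal to $h$.

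**Theorem 2.1 (James [15]).** *A normed space of dimension at least three is an inner product space if $a\perp h$ and $b\perp h$ always imply $a+b\perp h$.*

### 2.2. Weakly null sequences

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and let $\widetilde X\supset X$ be the corresponding ultrapower [16]. It is uniformly convex and uniformly smooth, and $J$ acts on it coordinatewise. Let $H\subset\widetilde X$ consist of the classes of sequences with weak $\mathcal U$-limit zero. Then $\widetilde X=X\oplus H$, and

$$\langle Jx,u\rangle=0,\qquad \|x\|\le\|x+u\|\qquad(x\in X,\ u\in H). \tag{2.2}$$

Bounded subsets of separable subspaces of $X$ are weakly metrizable. Hence finitely many weak or scalar $\mathcal U$-limits are ordinary limits along a common subsequence. It follows that $X$ is essentially Euclidean if and only if

$$H\text{ is a Hilbert space, and }\|x+u\|\text{ depends only on }x\text{ and }\|u\|\quad(x\in X,\ u\in H). \tag{2.3}$$

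**Lemma 2.2.** *Let $X$ be essentially Euclidean. Then $u_j\rightharpoonup0$ implies $Ju_j\rightharpoonup0$. Moreover, for $R,\epsilon>0$ there is $\delta>0$ such that*

$$\liminf_j\langle Jd_j,u_j\rangle\ge\epsilon\quad\Longrightarrow\quad\liminf_j\langle Ju_j,d_j\rangle\ge\delta$$

*whenever $u_j\rightharpoonup0$, $\|u_j\|\le R$, and $\|d_j\|=1$.*

*Proof.* It suffices to prove the corresponding statements in $\widetilde X$ and apply them to all subsequences. Let $u\in H$ and $x\in X$. By (2.3), $t\mapsto\|u+tx\|$ is even, so $\langle Ju,x\rangle=0$. This is the first assertion.

Now let $d=x+w$, with $w\in H$, be a unit vector such that $\langle Jd,u\rangle\ge\epsilon$. By (2.2), $\langle Jd-Jx,u\rangle\ge\epsilon$. Thus (J1) gives $\|w\|\ge\delta'$ for some $\delta'=\delta'(R,\epsilon)>0$. By (2.3), the restriction of $Jd$ to $H$ is $\lambda(w,\cdot)$ for some $\lambda$, where $(\cdot,\cdot)$ is the inner product of $H$. Monotonicity of $J$ gives $\lambda\ge0$, and $\|Jd\|=1$ gives $\lambda\|w\|\le1$. Therefore $\langle Ju,d\rangle=(u,w)\ge\epsilon\|w\|\ge\epsilon\delta'$. □

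**Lemma 2.3.** *If $X$ is not essentially Euclidean, there are a unit vector $h\in H$ and nonzero vectors $a^1,a^2,a^3\in\widetilde X$ with*

$$h=a^1+a^2+a^3,\qquad a^i\perp h\quad(i=1,2,3). \tag{2.4}$$

*Proof.* The space $X$ is infinite dimensional, so it contains a normalized weakly null basic sequence $(f_j)$. The classes of $(f_{3j+i})_j$, $i=0,1,2$, show that $\dim H\ge3$.

Suppose that $\{a\in\widetilde X:a\perp h\}$ is closed under addition for every $h\in H$. By Theorem 2.1, $H$ is a Hilbert space. If $x\in X$ and $u,h\in H$ satisfy $(u,h)=0$, then $x\perp h$ and $u\perp h$, so $\langle J(x+u),h\rangle=0$. Hence $u\mapsto\|x+u\|^2$ is constant on every circle in $H$ centered at zero. This gives (2.3), a contradiction.

There are therefore a unit vector $h\in H$ and $a,b\perp h$ with $a+b\not\perp h$. Choose $\lambda\ne0$ with $a+b-\lambda h\perp h$, and put $a^1=a/\lambda$, $a^2=b/\lambda$, $a^3=h-a^1-a^2$. If, say, $a^3=0$, then $a^1$ and $-a^2$ would be two vectors orthogonal to $h$ on the line $a^1+\mathbb Rh$. Thus no $a^i$ vanishes. □

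*Example 2.4.* (a) Hilbert spaces and finite-dimensional spaces are essentially Euclidean. So is $(\sum_k\ell_{s_k}^{n_k})_{\ell_2}$ if $1<s_k<\infty$ and $s_k\to2$, because weakly null sequences concentrate in tails which are almost isometric to Hilbert space. If $n_k^{|1/s_k-1/2|}\to\infty$, this space is not isomorphic to a Hilbert space.

(b) If $X$ contains an isomorphic copy of $\ell_s$, $s\ne2$, then $H$ contains the spaces $\ell_s^n$ uniformly, and (2.3) fails. This covers the infinite-dimensional Lebesgue and Sobolev spaces with exponent $s\ne2$. The decomposition (2.4) is already visible in $\ell_s^3$: the three cyclic shifts of $(2^{1/(s-1)},-1,-1)$ are orthogonal to $(1,1,1)$, and their sum is a nonzero multiple of it.

(c) Let $P$ be an orthogonal projection in $\ell_2$ of infinite rank and corank. For small $c>0$, the formula $\|(t,x)\|^4=(t^2+\|x\|_2^2)^2+ct^2\|Px\|_2^2$ defines a uniformly convex and uniformly smooth norm on $\mathbb R\oplus\ell_2$. It satisfies condition 1 of Definition 1.1 but not condition 2. Thus the method can fail in a space with a Hilbert hyperplane.

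### 2.3. Fréchet smooth norms with prescribed derivatives

**Lemma 2.5.** *Let $z_n\rightharpoonup z_\infty$ in $X$, and let $\phi_n\in X^*$ satisfy $\|\phi_n\|\le K$, where $K\|z_\infty\|<1$. Suppose that*

$$\phi_m(z_m)=1,\qquad \sup_{n\ne m}|\phi_n(z_m)|<1\qquad\text{for every }m. \tag{2.5}$$

*Then $X$ has an equivalent Fréchet smooth norm which has value $1$ and derivative $\phi_m$ at each $z_m$.*

*Proof.* Put $Q=\{x:\sup_n|\phi_n(x)|\le1\}$. Let $B_m$ be the closed ball with radius $\rho_m>0$ and center $z_m-\rho_mJ^*\phi_m/\|\phi_m\|$. It contains $z_m$. By (2.5) we can choose $\rho_m\to0$ so that $B_m\subset Q$. Let $B_{-1}\subset Q$ be the ball of radius $1/K$ about zero. The closed convex hull $B$ of all $\pm B_m$ is the unit ball of an equivalent norm, and $\phi_m$ supports $B$ at $z_m$.

Let $x\in\partial B$, and choose $\phi$ with $\phi(x)=1=\max_B\phi$. Then $\|\phi\|\le K$, so $\sup_{B_m}|\phi|\to|\phi(z_\infty)|<1$. For large $N$ we therefore have $\phi<1$ on the closed convex hull $B'$ of the balls $\pm B_m$, $m>N$. By weak compactness, $B$ is the convex hull of $B'$ and the finitely many remaining balls. Consequently $x$ is a convex combination of points of these remaining balls. The same combination of the balls themselves is a ball, with center $c$ and radius $\rho>0$ say, which contains $x$ and lies in $B$.

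Suppose $\max_B\phi'_j\le1$ and $\phi'_j(x)\to1$. Then

$$0\le\rho\|\phi'_j\|-\phi'_j(x-c)\le1-\phi'_j(x)\to0.$$

The norms $\|\phi_j'\|$ are bounded above and, for large $j$, away from zero. Uniform convexity of $X^*$ shows that $\phi'_j/\|\phi'_j\|$ converges. Since $\phi'_j(x)\to1$, so does $\phi'_j$. Šmulian's criterion completes the proof. □

## 3. Convergence in essentially Euclidean spaces

In this section $Y$ is Fréchet smooth, and $G_n=\nabla\Psi(x_n)$. Both $(x_n)$ and $(G_n)$ are bounded because $\Psi$ is coercive. By (J2) and convexity of the data term, for every bounded set and every $\epsilon>0$ there is $\delta>0$ such that

$$\langle\nabla\Psi(x)-\nabla\Psi(z),x-z\rangle\ge\delta,\qquad \Psi(x)-\Psi(z)-\langle\nabla\Psi(z),x-z\rangle\ge\delta \tag{3.1}$$

for all $x,z$ in this set with $\|x-z\|\ge\epsilon$.

**Lemma 3.1.** *Suppose that $x_n\not\to x^\dagger$. Then $\inf_n\|G_n\|>0$, $\|x_{n+1}-x_n\|\to0$, and $(x_n)$ has no strongly convergent subsequence. In particular, $\sum_n\|x_{n+1}-x_n\|=\infty$.*

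*Proof.* The values $\Psi(x_n)$ decrease. By (3.1) with $z=x^\dagger$, their limit exceeds $\Psi(x^\dagger)$. The first claim follows from $\Psi(x_n)-\Psi(x^\dagger)\le\|G_n\|\|x_n-x^\dagger\|$. The second follows from (2.1) and (3.1) with $x=x_n$ and $z=x_{n+1}$. Along a convergent subsequence, $G_n$ and $G_{n+1}$ would have the same nonzero limit, contradicting (2.1). □

**Theorem 3.2.** *If $X$ is essentially Euclidean and $Y$ is Fréchet smooth, then the iterates (1.2) converge strongly to $x^\dagger$.*

*Remark 3.3.* No further condition on $X$ is needed in the following two cases, by standard arguments.

(a) Suppose $Y$ is uniformly smooth, or $Y$ is Fréchet smooth and $A$ is compact. Then $\nabla\Psi$ is uniformly continuous on bounded sets, and the first two conclusions of Lemma 3.1 contradict (2.1).

(b) Suppose the line search is stopped where the directional derivative equals $\vartheta$ times its initial value, for a fixed $\vartheta\in(0,1)$. Then $\Psi(x_n)-\Psi(x_{n+1})\ge\vartheta\|G_n\|\|x_{n+1}-x_n\|$. If $x_n\not\to x^\dagger$, then again $\inf\|G_n\|>0$, so $(x_n)$ is a Cauchy sequence. Continuity of $\nabla\Psi$ then forces $\vartheta=1$, a contradiction.

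*Proof of Theorem 3.2.* Suppose not, and apply Lemma 3.1. Let $\xi:[0,\infty)\to X$ parametrize the polygon $x_0,x_1,\dots$ by arc length, with $\xi(t_n)=x_n$. Put $\xi(t)=x_0$ for $t<0$. By a diagonal argument there are indices $n_j\to\infty$ such that, for every $t\le0$,

$$\xi_j(t):=\xi(t_{n_j}+t)\rightharpoonup\bar\xi(t),\qquad \|u_j(t)\|\to\rho(t),\qquad\text{where }u_j:=\xi_j-\bar\xi.$$

The function $\rho$ is bounded. Also $\rho(0)>0$, since $(x_n)$ has no convergent subsequence. The curve $\bar\xi$ is $1$-Lipschitz, hence differentiable almost everywhere by reflexivity. For almost every $t<0$,

$$-\frac{d}{dt}\,\frac12\|u_j(t)\|^2=\langle Ju_j(t),d_j(t)\rangle+\langle Ju_j(t),\bar\xi'(t)\rangle,\qquad d_j:=-\xi_j'. \tag{3.2}$$

Fix such a $t$. The last term tends to zero by Lemma 2.2. If $\rho(t)=0$, the first term on the right tends to zero as well.

Suppose $\rho(t)>0$. For large $j$ we have $Jd_j(t)=G_m/\|G_m\|$, where $m=m(j,t)\to\infty$ and $\|x_m-\xi_j(t)\|\to0$. Since $x_m\rightharpoonup\bar\xi(t)$,

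$$\liminf_j\langle G_m,u_j(t)\rangle=\liminf_j\langle G_m-\nabla\Psi(\bar\xi(t)),x_m-\bar\xi(t)\rangle.$$

By (3.1), the boundedness of $(G_n)$, and Lemma 2.2, we obtain $\liminf_j\langle Ju_j(t),d_j(t)\rangle\ge\delta>0$. Here $\delta$ depends on $t$ only through a positive lower bound for $\rho(t)$.

The right-hand side of (3.2) is uniformly bounded, so Fatou's lemma applies. It shows first that $\rho$ is nonincreasing, so $\rho(t)\ge\rho(0)$ for $t\le0$. We can therefore use a single $\delta$, and a second application gives $\frac12\rho(-T)^2\ge\delta T$ for all $T>0$. This contradicts the boundedness of $\rho$. □

## 4. Divergence in all other spaces

Assume now that $X$ is not essentially Euclidean. By (2.4), one can move in the direction $h$ using steps whose gradients annihilate $h$. We use this to make the iterates slide along a weakly null sequence $h_0,h_1,\dots$ while $\Psi$ hardly decreases. Further small displacements put the iterates in convex position and enforce (2.1). The construction has five steps.

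1. We select almost orthogonal vectors.
2. We define a pattern of directions with two controls in each step.
3. We lay this pattern along a curve at a decreasing scale.
4. We determine the controls.
5. We verify the hypotheses of Lemma 2.5.

**(i) Selection of vectors.** The following consequence of Lemma 2.3 is proved in the appendix.

**Lemma 4.1.** *There is $M\ge2$ with the following property. For every $\eta\in(0,1/2)$ there are vectors $a_k^i\in X$ ($k\ge0$, $i=1,2,3$) with norms in $[1/M,M]$, and infinitely many "auxiliary" vectors with norms in $[1/2,2]$, such that $h_k=a_k^1+a_k^2+a_k^3$ is a weakly null sequence of unit vectors. Moreover, if $z$ is a linear combination of at most $11$ of the vectors $a_k^i$ and the auxiliary vectors, with coefficients bounded by $1/\eta$, then:*

1. *$|\langle Ja_k^i,h_k\rangle|\le\eta$ for all $k,i$;*
2. *$|\langle Jz,u\rangle|\le\eta$ for each auxiliary $u$ not occurring in $z$, and $|\langle Jz,h_k\rangle|\le\eta$ if none of $a_k^1,a_k^2,a_k^3$ occurs in $z$;*
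3. *$|\langle Jz,a_k^i\rangle|\le\eta$ for all $k,i$ if only auxiliary vectors occur in $z$.*

Put $v_k=h_{k+1}-h_k$. Testing with $Jh_k$ and $Jh_{k+1}$ gives

$$\|\lambda h_k+\lambda'h_{k+1}\|\ge\tfrac12\max\{|\lambda|,|\lambda'|\}. \tag{4.1}$$

If an auxiliary vector $u$ occurs in $z$ with coefficient $c\ne0$, then

$$\operatorname{sign}(c)\langle Jz,u\rangle\ge|c|\,\chi(\|z\|/|c|)-\eta, \tag{4.2}$$

where $\chi$ is a positive nonincreasing function depending only on $X$. To see this, apply (J2) to $z/c$ and $z/c-u$, and property 2 to $z-cu$.

**(ii) The pattern.** We use positive parameters

$$\tfrac1{48}\ge\tau\gg\epsilon\gg\gamma\gg1/L\gg\theta\gg\tau'\gg\epsilon'\gg\eta. \tag{4.3}$$

This notation means that they are chosen from left to right, each sufficiently small in terms of $X$, $M$, and its predecessors. Congruences are modulo $4$. Put $(\bar\tau_n,\epsilon_n)=(\tau,\epsilon)$ if $n\equiv0$, and $(\bar\tau_n,\epsilon_n)=(\tau',\epsilon')$ otherwise.

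Divide the indices $n\ge0$ into consecutive *cycles* of length $24$. Each cycle will receive a label in step (iii), and $k$ denotes the label of the cycle containing $n$. Set $e_n=0$ for $n\not\equiv0$. At the six remaining indices of a cycle, let $e_n$ be, in turn,

$$\beta a_k^1,\ \ \beta a_k^2,\ \ \beta a_k^3,\ \ -a_{k+1}^1,\ \ -a_{k+1}^2,\ \ -a_{k+1}^3,\qquad \beta=1-6\epsilon-18\epsilon'\in[\tfrac12,1].$$

Define

$$E_0=0,\qquad E_n-E_{n+1}=e_n+\epsilon_nh_k+v_k/24.$$

These increments sum to zero over each cycle. Thus $E_n$ is a combination of the six vectors $a_k^i,a_{k+1}^i$, with coefficients bounded by an absolute constant.

Take distinct auxiliary vectors $u_n$ ($n\ge-3$) and $b_j$ ($j=0,4,8,\dots$). Let $c_n=\gamma$ for even $n$ and $c_n=L$ for odd $n$, and put

$$U_n=c_nu_n+c_{n+1}u_{n+1}+\sum_jB(n-j)b_j.$$

Here $B(-1)=B(0)=L$, $B(1)=B(2)=B(3)=L-\gamma$, and $B=0$ elsewhere. Hence

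$$U_n-U_{n+1}=c_n(u_n-u_{n+2})+\begin{cases}\gamma b_n,&n\equiv0,\\0,&n\equiv1,\\-Lb_{n+2},&n\equiv2,\\(L-\gamma)b_{n-3},&n\equiv3.\end{cases} \tag{4.4}$$

The *controls* are numbers with $|\tau_n|\le\bar\tau_n$ and $|\theta_n|\le\theta$, where $\theta_n=0$ for $n\le0$. Define

$$\begin{aligned}
w_n&=E_n+U_n-\theta_{n-1}u_{n-2}-\theta_{n-2}u_{n-3},\\
g_n&=U_n-U_{n+1}+\theta_nu_{n-1}-\theta_{n-2}u_{n-3},\\
d_n&=e_n+g_n+\epsilon_nh_k+\tau_nv_k=w_n-w_{n+1}-(\tfrac1{24}-\tau_n)v_k.
\end{aligned} \tag{4.5}$$

Each $d_n$ involves at most $11$ of the vectors of Lemma 4.1.

**Lemma 4.2.** *There is $\kappa>0$, independent of $\eta$, such that for all labels and controls*

$$\pm\langle Jd_n,v_k\rangle\ge\kappa\quad\text{if }\tau_n=\pm\bar\tau_n, \tag{4.6}$$

$$\langle Jd_n,\epsilon_nh_k+\tau_nv_k\rangle\ge\kappa, \tag{4.7}$$

$$\pm\langle Jd_n,d_{n-1}\rangle\ge\kappa\quad\text{if }n\ge1\text{ and }\theta_n=\pm\theta, \tag{4.8}$$

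$$\langle Jd_n,w_m-w_n\rangle\le-\kappa\quad\text{if }m\notin\{n-1,n\}. \tag{4.9}$$

*Proof.* Constants in $O(\cdot)$ depend only on $M$.

*Proof of (4.6) and (4.7).* Put $f_n=e_n$ if $n\equiv0$, and $f_n=g_n$ otherwise. By Lemma 4.1, $Jf_n$ has modulus at most $\eta$ on $h_k$ and $h_{k+1}$. Thus (J2) and (4.1) yield

$$\pm\langle J(f_n\pm\bar\tau_nv_k),v_k\rangle\ge\delta_1-2\eta,$$

$$\langle J(f_n+\epsilon_nh_k+\tau_nv_k),\epsilon_nh_k+\tau_nv_k\rangle\ge\delta_2-\eta,$$

with $\delta_1,\delta_2>0$. For $n\equiv0$ we have $\delta_1=\delta_1(\tau)$ and $\delta_2=\delta_2(\epsilon)$. The two arguments of $J$ differ from the corresponding $d_n$ by $O(\epsilon)$ and $O(\gamma)$, respectively. For $n\not\equiv0$ we have $\delta_1=\delta_1(L,\tau')$ and $\delta_2=\delta_2(L,\epsilon')$. The first argument differs from $d_n$ by $\epsilon'h_k$, and the second equals $d_n$. Now use (J1) and (4.3).

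*Proof of (4.8).* The only auxiliary vector common to $d_n$ and $d_{n-1}$ is $u_{n-1}$. Its coefficients are $\theta_n$ and $c_{n-1}$, respectively. Therefore

$$\langle Jd_n,d_{n-1}\rangle=c_{n-1}\langle Jd_n,u_{n-1}\rangle+\langle Jd_n,d_{n-1}-g_{n-1}\rangle+O(L\eta).$$

By (4.2), the first term has the required sign, and its modulus has a positive lower bound depending only on $\gamma,L,\theta$. If $n\not\equiv1$, the second term is $O(L\tau')$. If $n\equiv1$, then $d_n=g_n+O(\tau')$. In this case (J1) and property 3 show that the second term tends to zero with $\tau'$ and $\eta$.

*Proof of (4.9).* Put $D_n=d_n-\theta_nu_{n-1}+\theta_{n-2}u_{n-3}$ if $n\equiv0$, and $D_n=U_n-U_{n+1}$ otherwise. Then $d_n=D_n+O(\theta)$ and $w_m=E_m+U_m+O(\theta)$. By (J1), it suffices to bound

$$\langle JD_n,E_m-E_n\rangle+\langle JD_n,U_m-U_n\rangle \tag{4.10}$$

by a negative constant which is independent of $\theta,\tau',\epsilon',\eta$.

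Expand $U_m-U_n$ in auxiliary vectors. Those not occurring in $D_n$ contribute $O(L\eta)$. Those with a negative coefficient in (4.4) are absent from $U_n$ and have a nonnegative coefficient in $U_m$. By (4.2), they contribute at most $O(L\eta)$. The vector $u_n$ is absent from $U_m$, so it contributes at most

$$-c_n^2\chi(\|D_n\|/c_n)+L\eta.$$

For $n\not\equiv0$, the first term in (4.10) is $O(\eta)$ by property 3. This settles $n\equiv1$ and $n\equiv2$.

For $n\equiv3$ there remains $b_{n-3}$, whose coefficient in $U_m-U_n$ lies in $[-L,\gamma]$. Since $\|D_n\|\le6L$, it contributes at most $12\gamma L+L\eta$. For large $L$, this is dominated by the term $-L^2\chi(6)$ coming from $u_n$.

For $n\equiv0$ there remain $b_n$ and the first term in (4.10), which is $O(1)$. We have $\|D_n\|\le2M$, and hence

$$\langle JD_n,b_n\rangle\ge\gamma\chi(2M/\gamma)-\eta>0.$$

If $m\notin\{n+1,n+2,n+3\}$, the coefficient of $b_n$ in $U_m-U_n$ is $-L$. Its contribution then dominates for large $L$. Otherwise its contribution is still negative, and

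$$D_n=e_n+O(\tau),\qquad E_m-E_n=-e_n-\frac{m-n}{24}v_k+O(\tau).$$

Since $\langle Je_n,v_k\rangle=O(\eta)$, the first term in (4.10) is then at most $-\|e_n\|^2/2\le-1/(8M^2)$ for small $\tau$. □

**(iii) The curve and the scales.** All parameters except $\eta$ are now fixed. From here on, $C$ denotes positive constants independent of $\eta$. The symbol $o(1)$ denotes quantities tending to zero with $\eta$, uniformly in indices and controls. We first construct the example for $\alpha=\eta$.

For $\phi\in X^*$, put $\Psi_\phi(x)=\frac1r|\phi(x)|^r+\frac\eta p\|x\|^p$. By (J1), there is a positive nondecreasing function $\omega$ on $(0,1]$, with $\omega(0+)=0$, such that

$$\Psi_\phi(x')-\Psi_\phi(x)-\langle\nabla\Psi_\phi(x),x'-x\rangle<s\,\omega(s) \tag{4.11}$$

whenever $\|\phi\|,\|x\|\le1/\eta$ and $\|x'-x\|\le s/\eta$.

Choose decreasing numbers $S(j)\in(0,\eta^32^{-j}]$, $j\ge0$, with $\omega(S(j)^2)\le\eta2^{-j}$. Extend $S$ to $[0,\infty)$ by linear interpolation, and define

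$$\sigma_n=\sum_{i<n}s_i,\qquad s_n=S(\sigma_n)^2,\qquad\psi_n=1+\sum_{i\ge n}s_i\omega(s_i).$$

Then $\sigma_n\to\infty$, $s_n\to0$, and $1\le\psi_n\le1+4\eta$. Moreover,

$$|\sqrt{s_m}-\sqrt{s_n}|\le\eta^3\min\{1,|\sigma_m-\sigma_n|\}. \tag{4.12}$$

In particular, $s_{n+1}/s_n=1+o(1)$.

Put $t_0=0$ and $t_{n+1}=t_n+(\frac1{24}-\tau_n)s_n$, so that $s_n/48\le t_{n+1}-t_n\le s_n$. We define a curve $\zeta$ arc by arc, starting from $T_0=0$ and $\zeta(0)=h_0$. Its $k$th arc is

$$\zeta(T_k+t)=\zeta(T_k)+tv_k+\eta t(1-t)h_k,\qquad0\le t\le T_{k+1}-T_k. \tag{4.13}$$

Cycles receive the label $k$ until one of them ends at a time $t_n\ge T_k+1$, where $n$ is a multiple of $24$. That time is $T_{k+1}$, and the next cycle receives the label $k+1$. Each arc is completed after finitely many cycles because $\sigma_n\to\infty$.

On the $k$th arc, $\sigma_n\ge t_n\ge k$. Hence $0\le T_{k+1}-T_k-1\le24S(k)^2$. By (4.13), the vectors $\zeta(T_k)-h_k$ are $o(1)$ and converge in norm to some $z_\infty=o(1)$. Set

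$$z_n=\zeta(t_n)+s_nw_n.$$

From (4.5) and (4.13) we obtain

$$z_n=h_k+(t_n-T_k)v_k+o(1),\qquad \frac{z_n-z_{n+1}}{s_n}=d_n+o(1),\qquad z_n\rightharpoonup z_\infty. \tag{4.14}$$

The points $z_n$ will lie on the unit sphere of $Y$. The iterates will be $x_n=\nu_nz_n$, where $\nu_n>0$ solves

$$\frac1r\nu_n^r+\frac\eta p\nu_n^p\|z_n\|^p=\psi_n. \tag{4.15}$$

We have $1/C\le\nu_n\le C$ and

$$|\nu_n-\nu_{n+1}|\le C\big(\eta\|z_n-z_{n+1}\|+\psi_n-\psi_{n+1}\big)\le C\eta s_n.$$

Consequently,

$$\tilde d_n:=\frac{x_n-x_{n+1}}{\nu_ns_n}=d_n+o(1). \tag{4.16}$$

**(iv) The controls.** Suppose the controls with index less than $n$ have been chosen. They determine $t_n$, $z_n$, $x_n$, and the current label $k$. With $\zeta'$ denoting the right derivative, put

$$\pi_n=\eta\nu_n^{1-r}J_px_n=o(1),\qquad \tilde v_n=\zeta'(t_n)-\frac{\pi_n(\zeta'(t_n))}{1+\pi_n(z_n)}\,z_n=v_k+o(1).$$

The vector $\tilde d_n$ depends continuously on $(\tau_n,\theta_n)\in[-\bar\tau_n,\bar\tau_n]\times[-\theta,\theta]$. We choose these controls so that

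$$\langle J\tilde d_n,\tilde v_n\rangle=0,\qquad\langle J\tilde d_n,\tilde d_{n-1}\rangle=0. \tag{4.17}$$

This is possible for small $\eta$. Indeed, by (4.6), (4.16), and (J1), the first expression is negative on the side $\tau_n=-\bar\tau_n$ of the rectangle and positive on the opposite side. By (4.8), the second behaves in the same way on the sides $\theta_n=\pm\theta$. The Poincaré–Miranda theorem [17] states that two continuous functions with these sign properties have a common zero. For $n=0$ we impose only the first equation and use the intermediate value theorem.

**(v) The supporting functionals.** By (4.17), $\langle Jd_n,v_k\rangle=o(1)$. Hence (4.7) and (4.14) give

$$\langle J\tilde d_n,z_n\rangle=\langle Jd_n,h_k\rangle+o(1)\ge\kappa/2.$$

Define

$$\phi_n=\lambda_nJ\tilde d_n-\pi_n,\qquad\lambda_n=\frac{1+\pi_n(z_n)}{\langle J\tilde d_n,z_n\rangle}\in[1/C,C]. \tag{4.18}$$

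Then $\|\phi_n\|\le C$ and $\phi_n(z_n)=1$. The first equation in (4.17) says that $\phi_n(\zeta'(t_n))=0$. Using also property 2 of Lemma 4.1, we have

$$\phi_n(h_j)=\begin{cases}1+o(1),&j=k,k+1,\\o(1),&\text{otherwise.}\end{cases} \tag{4.19}$$

In particular, $\phi_n(z_m)\ge-1/2$ for all $m,n$. To prove (2.5), it remains to bound $\phi_n(z_m)$ from above.

On the $k$th arc, $\phi_n\circ\zeta$ is a quadratic with critical point $t_n$ and second derivative at most $-\eta$. Its derivative is $1+o(1)$ on the preceding arc and $-1+o(1)$ on the following arc. On all other arcs its values are $o(1)$. With $\Delta=\min\{1,|t_m-t_n|^2\}$, it follows that

$$\phi_n(\zeta(t_m))-\phi_n(\zeta(t_n))\le-\eta\Delta/4.$$

Since $|\sigma_m-\sigma_n|\le48|t_m-t_n|$, inequality (4.12) gives $|s_m-s_n|\le C\eta^3(s_n+\Delta)$. For $m\notin\{n-1,n\}$, (4.9) gives $\phi_n(w_m-w_n)\le-1/C$. For these $m$ and small $\eta$, we obtain

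$$\begin{aligned}
\phi_n(z_m)-1&=\phi_n\big(\zeta(t_m)-\zeta(t_n)\big)+s_n\phi_n(w_m-w_n)+(s_m-s_n)\phi_n(w_m)\\
&\le-\eta\Delta/4-s_n/C+C\eta^3(s_n+\Delta)\le-\eta\Delta/8<0.
\end{aligned} \tag{4.20}$$

Now let $m=n-1$. We have $\Psi_{\phi_n}(x_n)=\psi_n$ and

$$\nabla\Psi_{\phi_n}(x_n)=\nu_n^{r-1}(\phi_n+\pi_n)=\nu_n^{r-1}\lambda_nJ\tilde d_n. \tag{4.21}$$

By (4.17), this functional annihilates $x_{n-1}-x_n$. Since $\|x_{n-1}-x_n\|\le Cs_{n-1}$, (4.11) yields

$$\Psi_{\phi_n}(x_{n-1})<\psi_n+s_{n-1}\omega(s_{n-1})=\psi_{n-1}.$$

Comparison with (4.15) shows that $|\phi_n(z_{n-1})|<1$.

For fixed $m$ we have $\Delta=1$ in (4.20) for all large $n$. Thus (2.5) holds. Since $z_\infty=o(1)$, Lemma 2.5 provides an equivalent Fréchet smooth norm $\|\cdot\|_Y$ with value $\nu_n$ and derivative $\phi_n$ at $x_n$. Let

$$\Psi(x)=\frac1r\|x\|_Y^r+\frac\eta p\|x\|^p.$$

Then $\Psi(x_n)=\psi_n$, and $\nabla\Psi(x_n)$ is given by (4.21). Hence $x_n-x_{n+1}$ is a positive multiple of $J^*(\nabla\Psi(x_n))$. The second equation in (4.17), at index $n+1$, is (2.1). So $(x_n)$ is exactly the steepest descent sequence for $\Psi$.

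Finally, for a prescribed $\alpha$, take $\eta\le\alpha$ and multiply $\|\cdot\|_Y$ by $(\alpha/\eta)^{1/r}$. With penalty parameter $\alpha$, the resulting functional is $(\alpha/\eta)\Psi$, which has the same iterates. We have shown the following result, which completes the proof of Theorem 1.2.

**Theorem 4.3.** *Let $X$ be uniformly convex and uniformly smooth but not essentially Euclidean, and let $r,p>1$ and $\alpha>0$. There are an equivalent Fréchet smooth norm $\|\cdot\|_Y$ on $X$ and a starting point $x_0$ such that the iterates (1.2) for*

$$\Psi(x)=\frac1r\|x\|_Y^r+\frac\alpha p\|x\|^p$$

*satisfy $\Psi(x_n)\ge1$ for all $n$.*

*Remark 4.4.* For $X=\ell_s$ or $L_s(0,1)$ with $1<s<2$, and $r=p=2$, this functional is continuously differentiable and strongly convex. These two properties therefore do not guarantee convergence of steepest descent with exact line search, even in function value.

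## 5. Conclusions

For uniformly convex and uniformly smooth $X$, the uniform smoothness of the data space in the steepest descent theorem of [1] can be replaced by Fréchet smoothness, for all operators, exactly when $X$ is essentially Euclidean. Being isomorphic to a Hilbert space is neither necessary nor sufficient for this. The failure in the remaining spaces requires a noncompact operator, and it disappears if the line search is stopped early as in Remark 3.3(b).

## Appendix

### Selection of almost orthogonal vectors

The argument uses the stabilization idea behind the spreading models of Brunel and Sucheston [18].

*Proof of Lemma 4.1.* Represent (2.4) by sequences and pass to a subsequence. We obtain $M\ge2$ and unit vectors $h_j=a_j^1+a_j^2+a_j^3$ with

$$h_j\rightharpoonup0,\qquad a_j^i\rightharpoonup\bar a^i,\qquad1/M\le\|a_j^i\|\le M,\qquad\langle Ja_j^i,h_j\rangle\to0.$$

Discarding finitely many terms gives property 1.

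For a bounded function $F$ of $j_1<\dots<j_m$, write

$$\operatorname{Lim}F=\lim_{j_1,\mathcal U}\cdots\lim_{j_m,\mathcal U}F(j_1,\dots,j_m).$$

We need two observations.

First, given finitely many such functions and a tolerance, there is an infinite set on whose increasing tuples each function is within that tolerance of its iterated limit. Indeed, choose the elements successively, keeping all partial iterated limits close to the full ones. Each choice is subject to finitely many conditions, and each condition holds on a set in $\mathcal U$.

Second, let $f_j\rightharpoonup0$, and let $\Gamma$ be a bounded $X^*$-valued function which does not depend on $j_l$. Then

$$\operatorname{Lim}\langle\Gamma,f_{j_l}\rangle=0. \tag{A.1}$$

This holds because the inner limits replace $\Gamma$ by a weak limit depending only on $j_1,\dots,j_{l-1}$.

By (J1), it suffices to obtain properties 2 and 3, with $\eta/2$ in place of $\eta$ on the right-hand sides, for coefficient vectors in finite nets of the cubes $[-1/\eta,1/\eta]^m$, $m\le11$. These nets depend only on $X$, $M$, and $\eta$.

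For $\lambda\in\mathbb R^N$, consider blocks $\sum_{l=1}^N\lambda_lh_{j_l}$. The expression $\|\lambda\|_*=\operatorname{Lim}\|\sum_l\lambda_lh_{j_l}\|$ is a norm, since testing with $Jh_{j_l}$ and using (A.1) gives $\|\lambda\|_*\ge\max_l|\lambda_l|$. For each net vector $(c_1,\dots,c_m)$ and each $i$, the function

$$\lambda\longmapsto\operatorname{Lim}\Big\langle J\Big(\sum_{\nu=1}^mc_\nu\sum_{l=1}^N\lambda_lh_{j_{(\nu-1)N+l}}\Big),\bar a^i\Big\rangle \tag{A.2}$$

is continuous and odd. The number of these functions does not depend on $N$. If $N$ exceeds this number, the Borsuk–Ulam theorem gives a common zero $\lambda$ with $\|\lambda\|_*=1$.

The auxiliary vectors will be successive blocks with these coefficients $\lambda$, on indices different from those retained for the $a_j^i$. Whatever the relative order of the indices, every expression in property 2 has iterated limit zero by (A.1). For property 3, write $a_j^i=\bar a^i+(a_j^i-\bar a^i)$ and use (A.2) and (A.1).

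There are only finitely many net vectors and relative orders. By the first observation, there is an infinite set on which all the required bounds hold and all blocks have norm in $[1/2,2]$. Go through this set in increasing order, alternately retaining one index for a triple $a_k^1,a_k^2,a_k^3$ and using the next $N$ indices for an auxiliary vector. □

## References

[1] T. Bonesky, K. S. Kazimierski, P. Maass, F. Schöpfer, and T. Schuster, "Minimization of Tikhonov functionals in Banach spaces," *Abstract and Applied Analysis*, vol. 2008, Article ID 192679, 2008.

[2] T. Schuster, B. Kaltenbacher, B. Hofmann, and K. S. Kazimierski, *Regularization Methods in Banach Spaces*, de Gruyter, Berlin, 2012.

[3] R. H. Byrd and R. A. Tapia, "An extension of Curry's theorem to steepest descent in normed linear spaces," *Mathematical Programming*, vol. 9, pp. 247–254, 1975.

[4] R. R. Phelps, "Metric projections and the gradient projection method in Banach spaces," *SIAM Journal on Control and Optimization*, vol. 23, pp. 973–977, 1985.

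[5] C. Canuto and K. Urban, "Adaptive optimization of convex functionals in Banach spaces," *SIAM Journal on Numerical Analysis*, vol. 42, pp. 2043–2075, 2005.

[6] R. Burachik, L. M. Graña Drummond, A. N. Iusem, and B. F. Svaiter, "Full convergence of the steepest descent method with inexact line searches," *Optimization*, vol. 32, pp. 137–146, 1995.

[7] S. Ohta, "How does the contraction property fail for convex functions on normed spaces?" arXiv:2311.15152, 2023.

[8] P. Richtárik and X. Qian, "Broximal gradient descent in general norms: convergence without Fejér monotonicity," arXiv:2611.24645, 2026.

[9] N. J. Kalton, "$M$-ideals of compact operators," *Illinois Journal of Mathematics*, vol. 37, pp. 147–169, 1993.

[10] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Mathematical Programming*, vol. 195, pp. 553–603, 2022.

[11] M. J. Donahue, L. Gurvits, C. Darken, and E. Sontag, "Rates of convex approximation in non-Hilbert spaces," *Constructive Approximation*, vol. 13, pp. 187–220, 1997.

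[12] V. Temlyakov, *Greedy Approximation*, Cambridge University Press, Cambridge, 2011.

[13] Z. B. Xu and G. F. Roach, "Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces," *Journal of Mathematical Analysis and Applications*, vol. 157, pp. 189–210, 1991.

[14] R. Deville, G. Godefroy, and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

[15] R. C. James, "Inner products in normed linear spaces," *Bulletin of the American Mathematical Society*, vol. 53, pp. 559–564, 1947.

[16] S. Heinrich, "Ultraproducts in Banach space theory," *Journal für die reine und angewandte Mathematik*, vol. 313, pp. 72–104, 1980.

[17] W. Kulpa, "The Poincaré–Miranda theorem," *American Mathematical Monthly*, vol. 104, pp. 545–550, 1997.

[18] A. Brunel and L. Sucheston, "On $B$-convex Banach spaces," *Mathematical Systems Theory*, vol. 7, pp. 294–299, 1974.
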